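\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,dsfont,algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\ba{\bm{a}}\def\bb{\bm{b}}\def\bc{\bm{c}}\def\bd{\bm{d}}\def\bff{\bm{f}}
\def\bg{\bm{g}}\def\bh{\bm{h}}\def\bv{\bm{v}}\def\bw{\bm{w}}\def\bx{\bm{x}}\def\by{\bm{y}}
\def\bxi{\bm{\xi}}\def\bmu{\bm{\mu}}\def\bth{\bm{\theta}}\def\bga{\bm{\gamma}}\def\bbe{\bm{\beta}}
\def\BA{\bm{A}}\def\BB{\bm{B}}\def\BD{\bm{D}}\def\BE{\bm{E}}\def\BF{\bm{F}}\def\BG{\bm{G}}
\def\BH{\bm{H}}\def\BI{\bm{I}}\def\BM{\bm{M}}\def\BN{\bm{N}}\def\BP{\bm{P}}\def\BQ{\bm{Q}}
\def\BR{\bm{R}}\def\BS{\bm{S}}\def\BU{\bm{U}}\def\BV{\bm{V}}\def\BW{\bm{W}}\def\BX{\bm{X}}
\def\BY{\bm{Y}}\def\BZ{\bm{Z}}\def\BXi{\bm{\Xi}}\def\BOm{\bm{\Omega}}\def\BGa{\bm{\Gamma}}
\def\BDe{\bm{\Delta}}\def\BSi{\bm{\Sigma}}
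\def\M{\mathcal{M}}\def\N{\mathcal{N}}\def\T{\mathcal{T}}\def\cP{\mathcal{P}}\def\cS{\mathcal{S}}
\def\cU{\mathcal{U}}\def\cV{\mathcal{V}}\def\cW{\mathcal{W}}\def\cB{\mathcal{B}}\def\cF{\mathcal{F}}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\PP{\mathbb{P}}\def\one{\mathds{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\range}{range}

\title{Solving systems of phaseless equations of any rank via Riemannian optimization with optimal sampling and matrix-vector complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A truncated Riemannian gradient method is studied for the equations $y_k=\ba_k^\top\BX\ba_k$, $k=1,\dots,m$, where the $\ba_k$ are Gaussian and $\BX\in\R^{n\times n}$ is positive semidefinite of rank at most $r$. For $r=1$, Cai and Wei proved local linear convergence when $m\gtrsim n$. We give a variant that converges linearly for every rank and from every initial guess when $m\gtrsim nr$. The guarantee is uniform in $\BX$, does not involve its condition number, and allows a constant fraction of the equations to be corrupted. Relative accuracy $\epsilon$ is reached after an expected number
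$O\big(r\lceil\log(n/\epsilon)/\log(m/(nr))\rceil\big)$
of matrix-vector products with the measurement matrix and its transpose. We also show that no adaptive randomized algorithm improves this count by more than a constant factor, provided $m\le n^2$ and $r\log(n/\epsilon)\le n^{1/8}$. The upper bound rests on the fact that the tangent spaces miss only $O(r)$ significant directions over an entire run. The lower bound rests on an estimate of how much one product can reveal about the range of $\BX$.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the system of phaseless equations
\begin{equation}\label{eq:problem}
y_k=\sum_{i=1}^r|\ba_k^\top\bx_i|^2=\ba_k^\top\BX\ba_k,\qquad k=1,\dots,m,
\end{equation}
where the unknown is $\BX=\sum_i\bx_i\bx_i^\top\in\R^{n\times n}$. The data are $\by\in\R^m$ and the matrix $\BA\in\R^{m\times n}$ with rows $\ba_k^\top$, whose entries are always taken to be independent standard Gaussians. When $r=1$, \eqref{eq:problem} is the generalized phase retrieval problem $|\BA\bx|^2=\by$. Higher ranks occur when several incoherent modes are recorded together, and in covariance sketching \cite{CCG}. A parameter count shows that order $nr$ equations are necessary. Convex relaxations succeed with that many \cite{CL,CCG,CZ,KRT}, but they work with $n\times n$ matrix variables.

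For $r=1$ there are much cheaper nonconvex methods, including Wirtinger Flow \cite{CLS} and its truncated version \cite{CC}. Our starting point is the truncated Riemannian gradient descent of Cai and Wei \cite{CW}. Their main theorem states that, if $m\gtrsim n$ and the initial guess lies in a small neighbourhood of $\BX$, then the error contracts by a fixed factor in every iteration. A separate spectral method supplies the initial guess. Cai, Li and Li \cite{CLL} recently brought the local contraction factor close to zero by changing the metric, again for rank one. The extension to rank $r$ was raised as a question in \cite{CW}.

For general $r$, the known guarantees for methods with cheap iterations lose factors of $r$ or of the condition number $\kappa$ of $\BX$. The sample size in the analysis of factored gradient descent \cite{LMCC} is superlinear in $r$ and polynomial in $\kappa$. Subgradient methods tolerate outliers and converge locally when $m\gtrsim nr$ \cite{CCDDDR,TMC}. They need a good initial guess, and the $\kappa$-free bound in \cite{TMC} is $O(r\log(1/\epsilon))$ iterations of order $r$ matrix-vector products each. Even for dense Gaussian sensing matrices, the recent rank-optimal analyses of spectrally initialized factored and Riemannian methods ask for $m\gtrsim nr\kappa^2$ \cite{SZ,WCXY}.

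The closest global result is due to Foucart and Subramanian \cite{FS}. Their iterative hard thresholding algorithm converges linearly from $O(nr)$ rank-one measurements, independently of $\kappa$, and is stable under noise. It computes two truncated singular value decompositions of $n\times n$ matrices in every iteration. Approximate decompositions have been used to speed up algorithms of this kind \cite{HIS,SH}. The standard bound for one such decomposition is $O(r\log n)$ products, which leads to a total of order $r\log n\cdot\log(1/\epsilon)$. On the other side, lower bounds on the number of matrix-vector products are known for eigenvector problems and linear systems \cite{SER,BHSW,DEM}. We are not aware of a published one for \eqref{eq:problem}.

\paragraph{Main contributions}
We strengthen the main theorem of \cite{CW} to a global guarantee for every rank, with $m\gtrsim nr$, any prescribed contraction factor, adversarial outliers, and no dependence on $\kappa$ (Theorem~\ref{thm:main}). The resulting number of products with $\BA$ and $\BA^\top$ is of order
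\begin{equation}\label{eq:count}
r\left\lceil\frac{\log n+\log(1/\epsilon)}{\log(m/(nr))}\right\rceil ,
\end{equation}
so the two logarithms add instead of multiplying (Corollary~\ref{cor:cost}). We then prove that \eqref{eq:count} is optimal among all algorithms that access $\BA$ through products, simultaneously in $n$, $m$, $r$ and $\epsilon$, over a polynomial range of these parameters (Theorem~\ref{thm:lower}).

The algorithm differs from that of \cite{CW} in two respects. It uses another truncation rule, and it enlarges the tangent space whenever the ordinary step fails to make progress. Its individual components are borrowed: pairing of equations \cite{CCG,CZ}, truncation by the median \cite{ZCL}, search directions from the normal part of the gradient \cite{UV,GA}, and randomized subspace iteration \cite{HMT}. Treating the spectrum one scale at a time is also familiar from matrix completion; see for instance \cite{CLY}. The new points are the bound on the total amount of enlargement, which comes from Theorem~\ref{thm:normal}, and the matching lower bound.

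\paragraph{Outline and notation}
Section~\ref{sec:algs} contains the algorithms and the main results. Section~\ref{sec:proofs1} derives these results from four technical statements, which are proved in Section~\ref{sec:proofs2}. Section~\ref{sec:conclusion} lists some open questions.

Vectors and matrices are set in bold. We write $\M$ for the set of positive semidefinite $n\times n$ matrices of rank at most $r$, and $\cB_k$ for the set of symmetric $n\times n$ matrices of rank at most $k$ and Frobenius norm at most $1$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, and $\sigma_{\min}$ is the smallest nonzero one. Besides the spectral norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$, we use the unitarily invariant norm $\|\BW\|_{(k)}=(\sum_{i\le k}\sigma_i(\BW)^2)^{1/2}$. For symmetric $\BW$ it equals $\sup_{\BW'\in\cB_k}\langle\BW,\BW'\rangle$. The orthogonal projector onto a subspace $\cS$ is $\BP_{\cS}$, and $\BP_{\cS}^\perp=\BI-\BP_{\cS}$; a matrix in the subscript stands for its range. A \emph{frame} is a matrix with orthonormal columns. A \emph{product} is one evaluation of $\bv\mapsto\BA\bv$ or $\bw\mapsto\BA^\top\bw$. The letters $C,c$ denote positive absolute constants that may change from line to line.

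\section{Truncated Riemannian gradient descent and an enriched variant}\label{sec:algs}
We say that $\by$ has at most $s$ \emph{outliers} if \eqref{eq:problem} fails for at most $s$ indices. The positions and values of the outliers may depend on $\BA$ and $\BX$.

\subsection{Truncated Riemannian gradient descent}
For symmetric $\BW$ one has $\E(\ba_k^\top\BW\ba_k)^2=2\|\BW\|_F^2+(\tr\BW)^2$. On matrices of rank $r$, the trace term produces a condition number of order $r$. We remove it by subtracting equations in pairs. Let $\bar m=\lfloor m/2\rfloor$ and, for $k\le\bar m$, put
\[
\BB_k=\tfrac12\big(\ba_{2k-1}\ba_{2k-1}^\top-\ba_{2k}\ba_{2k}^\top\big),\qquad
\rho_k(\BZ)=\tfrac12(y_{2k-1}-y_{2k})-\langle\BB_k,\BZ\rangle .
\]
Let $\med(\BZ)$ be the $\lceil\bar m/2\rceil$-th smallest of the numbers $|\rho_k(\BZ)|$. Given $\tau>0$, the truncated descent direction is
\[
\BG(\BZ)=\frac1{\bar m}\sum_{k=1}^{\bar m}\rho_k(\BZ)\,\one_{\{|\rho_k(\BZ)|\le\tau\med(\BZ)\}}\,\BB_k .
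\]
For a subspace $\cS\subset\R^n$ define the orthogonal projection
\[
\cP_{\cS}(\BW)=\BW-\BP_{\cS}^\perp\BW\BP_{\cS}^\perp
\]
on symmetric matrices. If $\cS=\range(\BZ)$, it projects onto the tangent space of the fixed rank manifold at $\BZ$. The retraction $\T_r$ maps a symmetric matrix to a nearest point of $\M$ in Frobenius norm, by keeping the positive parts of its $r$ largest eigenvalues. Algorithm~\ref{alg:plain} is the iteration of \cite{CW} with this direction and unit stepsize.

\begin{algorithm}[ht]
\caption{Truncated Riemannian gradient descent for rank $r$}\label{alg:plain}
\begin{algorithmic}
\State \textbf{Input:} $\BZ_0\in\M$ and $\tau$.
\For{$l=0,1,\dots$}
\State $\BZ_{l+1}=\T_r\big(\BZ_l+\cP_{\range(\BZ_l)}(\BG(\BZ_l))\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Enriched Riemannian gradient descent}
Algorithm~\ref{alg:plain} is not globally convergent; for example, $\BZ_0=\bm 0$ is a fixed point. Algorithm~\ref{alg:enriched} first tries the same step, which is the case $b=0$ below. If the median residual does not drop enough, it adds up to $b$ directions obtained from the normal part of the gradient, and it increases $b$ until the step is accepted. We call one pass through steps 2--4 a \emph{trial}.

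\begin{algorithm}[ht]
\caption{Enriched truncated Riemannian gradient descent}\label{alg:enriched}
\begin{algorithmic}
\State \textbf{Input:} $\BZ_0\in\M$, $\tau$, and $\nu\in(0,1/2]$. Set $q=\lceil 3\log(3n)/\log(1/\nu)\rceil$.
\For{$l=0,1,\dots$}
\State 1. Set $\BG_l=\BG(\BZ_l)$, $\cU=\range(\BZ_l)$ and $b=0$.
\State 2. Draw a fresh standard Gaussian $\BOm\in\R^{n\times b}$ and set $\cV=\range\big((\BP_{\cU}^\perp\BG_l\BP_{\cU}^\perp)^q\BOm\big)$.
\State 3. Set $\BZ'=\T_r\big(\BZ_l+\cP_{\cU+\cV}(\BG_l)\big)$.
\State 4. If $\med(\BZ')\le\nu\med(\BZ_l)/300$, set $\BZ_{l+1}=\BZ'$.
\State \phantom{4.} Otherwise replace $b$ by $\min\{2r,\max\{2b,\lceil r/q\rceil\}\}$ and return to step 2.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Main results: Recovery guarantee and its optimality}
In the following statements $C_0$ is the absolute constant of Theorem~\ref{thm:approx}.

\begin{theorem}[Main result]\label{thm:main}
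Let $1\le r\le n$ and $\nu\in(0,1/2]$, and set $\delta=10^{-7}\nu^2$ and $\tau=C_0\log(1/\delta)$. If $m\ge C\nu^{-5}nr$, then with probability at least $1-e^{-c\nu^5m}$ the matrix $\BA$ has the following property. For every $\BX\in\M$, every $\by$ with at most $c\nu^3m$ outliers, and every $\BZ_0\in\M$:
\begin{enumerate}
\item[(a)] Each iteration of Algorithm~\ref{alg:enriched} terminates almost surely, and
\[
\|\BZ_{l+1}-\BX\|_F\le\nu\,\|\BZ_l-\BX\|_F\qquad\text{for all }l\ge0 .
\]
\item[(b)] For every $L$, the first $L$ iterations use at most $Cr(L+q)$ products in expectation over the matrices $\BOm$.
\item[(c)] Once $\|\BZ_l-\BX\|_F<\delta\sigma_{\min}(\BX)$, all further steps are those of Algorithm~\ref{alg:plain}.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:cost}
Let $m\ge Cnr$. There is a choice of $\nu$, depending only on $m/(nr)$, for which the following holds with probability at least $1-e^{-cnr}$. For every $\BX\in\M$, with $\by$ given by \eqref{eq:problem}, and every $\epsilon\in(0,1/2]$, Algorithm~\ref{alg:enriched} started at $\bm 0$ reaches $\|\BZ_l-\BX\|_F\le\epsilon\|\BX\|_F$ after an expected number of products at most
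\[
Cr\left\lceil\frac{\log(n/\epsilon)}{\log(m/(nr))}\right\rceil .
\]
\end{corollary}

The plain iteration has a local guarantee, which is the direct rank-$r$ counterpart of the main theorem of \cite{CW}.

\begin{theorem}[Local convergence without enrichment]\label{thm:local}
Let $\delta\in(0,1/10]$, $\tau=C_0\log(1/\delta)$ and $m\ge C\delta^{-2}\log^2(1/\delta)\,nr$. With probability at least $1-\exp(-c\delta^2m/\log^2(1/\delta))$, for all nonzero $\BX\in\M$, all $\by$ with at most $c\delta m/\log^2(1/\delta)$ outliers and all $\BZ_0\in\M$, the errors $e_l=\|\BZ_l-\BX\|_F$ of Algorithm~\ref{alg:plain} obey
\[
e_{l+1}\le2\big(\delta^2+e_l^2/\sigma_{\min}(\BX)^2\big)^{1/2}e_l .
\]
In particular, if $e_0\le\sigma_{\min}(\BX)/3$, then $e_{l+1}\le0.7e_l$ for all $l$.
\end{theorem}

For the lower bound, a \emph{matrix-vector algorithm} is any measurable, possibly randomized, procedure that receives $\by$, requests products one after another, and outputs a matrix $\widehat{\BX}$. Each request may depend on $\by$ and on all earlier answers. Computation and memory are unrestricted.

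\begin{theorem}[Optimality]\label{thm:lower}
There are absolute constants $c,n_0>0$ with the following property. Suppose that
\begin{equation}\label{eq:range}
n\ge n_0,\qquad 2nr\le m\le n^2,\qquad 0<\epsilon\le\tfrac1{10},\qquad r\log(n/\epsilon)\le n^{1/8}.
\end{equation}
Let $\BX=\BU\BU^\top$, where $\BU\in\R^{n\times r}$ is a uniformly random frame independent of $\BA$, and let $\by$ be given by \eqref{eq:problem}. Then any matrix-vector algorithm that uses at most
\[
c\,r\,\frac{\log(n/\epsilon)}{\log(m/(nr))}
\]
products satisfies $\PP\big(\|\widehat{\BX}-\BX\|_F\le\epsilon\|\BX\|_F\big)\le n^{-1/2}$.
\end{theorem}

We comment briefly on these results.
\begin{itemize}
\item An algorithm with a bound on its expected cost can be stopped at four times that bound, which lowers its success probability by at most $1/4$. Hence Corollary~\ref{cor:cost} and Theorem~\ref{thm:lower} match up to an absolute constant whenever $m\ge Cnr$ and \eqref{eq:range} holds.
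\item Only an upper bound $r$ on the rank is needed. Small or vanishing eigenvalues of $\BX$ do not affect the rate in Theorem~\ref{thm:main}.
\item The term $rq$ in Theorem~\ref{thm:main}(b) is the usual cost of a single rank-$r$ subspace iteration. Thus all enlargements together cost no more, in order, than one spectral initialization.
\item The numerical constants were chosen to keep the proofs short. They are not meant as practical settings.
\end{itemize}

\subsection{Efficient implementation}\label{sec:impl}
The iterates are stored through their eigenvalue decompositions, so all residuals $\rho_k(\BZ)$ are available after at most $r$ products. The matrix $\BG_l$ has the form $\BA^\top\BD\BA$ with $\BD$ diagonal and known, so applying it to a vector takes two products. Let $\BQ$ be an orthonormal basis of $\cU+\cV$. The matrix $\BZ_l+\cP_{\cU+\cV}(\BG_l)$ is determined by $\BZ_l$, $\BQ$ and $\BG_l\BQ$, and its range lies in that of $[\BQ,\BG_l\BQ]$. The retraction therefore reduces to an eigenvalue problem of order at most $6r$. Including the residuals of $\BZ'$, a trial with block size $b$ takes at most
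\begin{equation}\label{eq:trialcost}
2qb+2(r+b)+r
\end{equation}
products. The remaining work is $O(nr^2+mr+qb(nr+m))$, which is of lower order. For fixed $\nu$, the expected total work to reach accuracy $\epsilon$ from $\BZ_0=\bm 0$ is thus $O(mnr\log(n/\epsilon))$.

\section{Proofs of main theorems}\label{sec:proofs1}
\subsection{Recovery guarantees}
Three facts are needed; their proofs are in Section~\ref{sec:proofs2}. The first takes over the role of the two restricted properties in \cite{CW}, and it holds at any distance from $\BX$. Conditions of this form are known in one-bit compressed sensing as restricted approximate invertibility \cite{FJPY}.

\begin{theorem}[Restricted approximation]\label{thm:approx}
There is an absolute constant $C_0$ such that the following holds. Let $\delta\in(0,1/10]$, $\tau=C_0\log(1/\delta)$ and $m\ge C\delta^{-2}\log^2(1/\delta)\,nr$. With probability at least $1-\exp(-c\delta^2m/\log^2(1/\delta))$,
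\begin{gather}
\tfrac1{100}\|\BX-\BZ\|_F\le\med(\BZ)\le3\|\BX-\BZ\|_F,\label{eq:med}\\
\|\BG(\BZ)-(\BX-\BZ)\|_{(6r)}\le\delta\|\BX-\BZ\|_F\label{eq:approx}
\end{gather}
for all $\BX,\BZ\in\M$ and all $\by$ with at most $c\delta m/\log^2(1/\delta)$ outliers.
\end{theorem}

The second fact is deterministic. It bounds the number of significant directions missed by the tangent space in terms of the error alone. For $\BX\in\M$ and $e>0$ define
\begin{equation}\label{eq:d}
t_j=\Big(\sum_{i\ge j}\sigma_i(\BX)^2\Big)^{1/2},\qquad d(e)=\#\{1\le j\le r:\ \delta e<t_j\le e/\delta\}.
\end{equation}

\begin{theorem}[Compressibility of the normal component]\label{thm:normal}
Let $\delta\in(0,1/2]$, $\BX,\BZ\in\M$ and $e=\|\BX-\BZ\|_F>0$. Put $\BN=\BP_{\BZ}^\perp\BX\BP_{\BZ}^\perp$. Then there is a symmetric matrix $\BN_1$ of rank at most $\min\{2d(e),r\}$ with
\[
\|\BN-\BN_1\|_F\le3\delta e .
\]
Moreover, $\|\BN\|_F\le e^2/\sigma_{\min}(\BX)$ if $\BX\ne\bm 0$.
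\end{theorem}

The last inequality is the familiar curvature bound of \cite[Lemma~4.1]{WCCL}. The third fact is a version of the analysis of subspace iteration in \cite{HMT}.

\begin{lemma}\label{lem:power}
Let $\BM\in\R^{n\times n}$ be symmetric, let $q\ge1$ and $1\le j\le b$, and let $\BOm\in\R^{n\times b}$ be standard Gaussian. With probability at least $3/4$, the space $\cV=\range(\BM^q\BOm)$ satisfies $\|\BP_{\cV}^\perp\BM\|\le(3n)^{3/q}\sigma_{j+1}(\BM)$.
\end{lemma}

From now on we work on the event of Theorem~\ref{thm:approx}.

\begin{lemma}\label{lem:step}
Let $\BZ\in\M$, let $\cS\supset\range(\BZ)$ have dimension at most $3r$, and put $\BZ'=\T_r(\BZ+\cP_{\cS}(\BG(\BZ)))$. Then
\[
\|\BZ'-\BX\|_F\le2\big(\delta^2\|\BZ-\BX\|_F^2+\|\BP_{\cS}^\perp\BX\BP_{\cS}^\perp\|_F^2\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Put $\BE=\BG(\BZ)-(\BX-\BZ)$ and $\BW=\BZ+\cP_{\cS}(\BG(\BZ))$. Since $\cP_{\cS}(\BZ)=\BZ$,
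\[
\BW-\BX=\cP_{\cS}(\BE)-\BP_{\cS}^\perp\BX\BP_{\cS}^\perp ,
\]
and the two terms are orthogonal. Matrices in the range of $\cP_{\cS}$ have rank at most $6r$, so $\|\cP_{\cS}(\BE)\|_F\le\|\BE\|_{(6r)}\le\delta\|\BZ-\BX\|_F$. Finally, $\BX\in\M$ gives $\|\BZ'-\BW\|_F\le\|\BX-\BW\|_F$, and hence $\|\BZ'-\BX\|_F\le2\|\BW-\BX\|_F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\log^2(1/\delta)\le C/\nu$, the hypotheses imply those of Theorem~\ref{thm:approx}, with the stated probability. Write $e_l=\|\BZ_l-\BX\|_F$. If $e_l=0$, then $\BG_l=\bm 0$ and the first trial is accepted with $\BZ'=\BX$; in that case set $d_l=0$. Otherwise set $d_l=d(e_l)$. By \eqref{eq:med},
\begin{equation}\label{eq:test}
\|\BZ'-\BX\|_F\le\frac{\nu e_l}{90000}\quad\Longrightarrow\quad\BZ'\text{ is accepted}\quad\Longrightarrow\quad\|\BZ'-\BX\|_F\le\nu e_l .
\end{equation}

\paragraph{Success of a trial}
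Fix $l$ with $e_l>0$ and condition on the past. Let $\BN,\BN_1$ be given by Theorem~\ref{thm:normal} for $\BZ=\BZ_l$. If $d_l=0$, then $\|\BN\|_F\le3\delta e_l$. By Lemma~\ref{lem:step} the trial with $b=0$ has error at most $8\delta e_l$, so it is accepted. This proves (c): if $e_l<\delta\sigma_{\min}(\BX)$, then every nonzero $t_j$ exceeds $e_l/\delta$, and the errors do not increase.

Now let $d_l\ge1$ and $k=\min\{2d_l,r\}$, and consider a trial with $b\ge2k$. Write
\[
\BM=\BP_{\cU}^\perp\BG_l\BP_{\cU}^\perp=\BN_1+\BF,\qquad
\BF=(\BN-\BN_1)+\BP_{\cU}^\perp\big(\BG_l-(\BX-\BZ_l)\big)\BP_{\cU}^\perp .
\]
Then $\|\BF\|_{(k)}\le4\delta e_l$, and Weyl's inequality gives $\sigma_{2k+1}(\BM)\le\sigma_{k+1}(\BF)\le4\delta e_l/\sqrt k$. The choice of $q$ ensures $(3n)^{3/q}\le1/\nu$. So, by Lemma~\ref{lem:power}, with probability at least $3/4$ we have $\|\BP_{\cV}^\perp\BM\|\le4\delta e_l/(\nu\sqrt k)$. As $\BN_1$ has rank at most $k$, it follows that
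\[
\|\BP_{\cV}^\perp\BN_1\|_F=\|\BP_{\cV}^\perp\BN_1\|_{(k)}\le\sqrt k\,\|\BP_{\cV}^\perp\BM\|+\|\BF\|_{(k)}\le(4/\nu+4)\delta e_l .
\]
Since $\cV\perp\cU$, the space $\cS=\cU+\cV$ satisfies $\BP_{\cS}^\perp\BX\BP_{\cS}^\perp=\BP_{\cV}^\perp\BN\BP_{\cV}^\perp$. This matrix has Frobenius norm at most $(4/\nu+7)\delta e_l$. Lemma~\ref{lem:step} yields
\[
\|\BZ'-\BX\|_F\le2(4/\nu+8)\delta e_l\le16\delta e_l/\nu\le\nu e_l/90000 .
\]
Thus each trial with $b\ge2k$ is accepted with conditional probability at least $3/4$. Repeated rejections bring the block size to $2r\ge2k$, so the iteration terminates almost surely. Together with \eqref{eq:test}, this proves (a).

\paragraph{Cost of one iteration}
By \eqref{eq:trialcost}, the first trial costs at most $3r$ products. Every later trial has $r/q\le b\le2r$ and costs at most $9qb$. Suppose $d_l\ge1$, and let $b_*$ be the first block size in the schedule with $b_*\ge2k$. Then $b_*\le\lceil r/q\rceil+8d_l$. The earlier block sizes sum to at most $2b_*$. From $b_*$ on, the sizes at most double and each trial fails with probability at most $1/4$, so their expected sum is at most $b_*\sum_{i\ge0}2^i4^{-i}=2b_*$. Whether or not $d_l=0$, the conditional expected cost of iteration $l$ is therefore at most $C(r+qd_l)$.

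\paragraph{Summation over the iterations}
An index $j$ is counted in $d_l$ only if $\delta t_j\le e_l<t_j/\delta$. By (a), this happens for at most $1+2\log(1/\delta)/\log(1/\nu)\le52$ values of $l$. Hence every run satisfies
\[
\sum_{l\ge0}d_l\le52r .
\]
Summing the conditional expectations, and adding $r$ products for the residuals of $\BZ_0$, proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
Let $C_1\ge1$ be the constant in the sample size of Theorem~\ref{thm:main}, and take $\nu=(C_1nr/m)^{1/5}$. If $m/(nr)\ge\max\{32C_1,C_1^2\}$, then $\nu\le1/2$ and $\log(1/\nu)\ge\frac1{10}\log(m/(nr))$. Apply Theorem~\ref{thm:main} with $L=\lceil\log(1/\epsilon)/\log(1/\nu)\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Combine Lemma~\ref{lem:step}, for $\cS=\range(\BZ_l)$, with the last inequality of Theorem~\ref{thm:normal}. The final claim follows by induction, since $2(1/100+1/9)^{1/2}<0.7$.
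\end{proof}

\subsection{The lower bound}\label{sec:rounds}
Assume \eqref{eq:range}, with $n_0$ as large as needed. By conditioning on its random seed we may take the algorithm to be deterministic. We may also assume that it requests exactly $T$ products. If $c\le\log2$ in Theorem~\ref{thm:lower}, then $T\le n^{1/8}$.

We replace products by \emph{rounds}, which reveal at least as much. After $t$ rounds the algorithm knows a frame $\BV_t=[\bv_1,\dots,\bv_t]$, the matrix $\BA\BV_t$, and a subspace $\cW_t\subset\R^m$ with $\BA^\top\cW_t\subset\range(\BV_t)$. Initially $\cW_0=\{\bm 0\}$. Round $t$ is of one of two types.
\begin{itemize}
\item \emph{Right round.} The algorithm chooses a unit vector $\bv_t\perp\BV_{t-1}$ and receives $\BA\bv_t$. We set $\cW_t=\cW_{t-1}$.
\item \emph{Left round.} The algorithm chooses a unit vector $\bw_t\perp\cW_{t-1}$. It receives the unit vector $\bv_t$ in the direction of $\BP_{\BV_{t-1}}^\perp\BA^\top\bw_t$, together with $\BA\bv_t$. We set $\cW_t=\cW_{t-1}+\R\bw_t$.
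\end{itemize}
After round $t$ the algorithm can compute $\BA\bv$ for all $\bv\in\range(\BV_t)$, and $\BA^\top\bw=\BV_t(\BA\BV_t)^\top\bw$ for all $\bw\in\cW_t$. So one round simulates one product: orthogonalize the requested vector, and play an arbitrary right round if nothing remains of it.

Progress is measured by the $r\times r$ matrices
\[
\BS_t=\BU^\top\BP_{\BV_t}^\perp\BU,\qquad\BS_0=\BI .
\]
For $\bm 0\prec\BS\preceq\BI$, let $s_*(\BS)$ be the $\lceil r/2\rceil$-th largest eigenvalue of $\BS$, and put
\[
\Psi(\BS)=\begin{cases}\BI-\BS,&r<20,\\ \BS(\BI-\BS)/s_*(\BS),&r\ge20.\end{cases}
\]

\begin{theorem}[Progress per round]\label{thm:progress}
Assume \eqref{eq:range} and $T\le n^{1/8}$. Almost surely the rounds are well defined and $\BS_t\succ\bm 0$ for all $t\le T$. Moreover:
\begin{enumerate}
\item[(a)] Conditionally on $\by$, on all answers, and on $\BS_T$, the matrix $\BQ_T=\BP_{\BV_T}^\perp\BU\BS_T^{-1/2}$ is a uniformly random frame in $\range(\BV_T)^\perp$.
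\item[(b)] Each $\BD_t=\BS_{t+1}^{-1}-\BS_t^{-1}$ is positive semidefinite of rank at most one. With probability at least $1-1/n$,
\begin{equation}\label{eq:progress}
\BD_t\preceq K\,\BS_t^{-1}\Psi(\BS_t)+\eta\,\BS_t^{-1}\qquad\text{for all }0\le t<T,
\end{equation}
where $K=Cm/(nr)$ and $\eta=Cn^{-1/5}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first show that success forces $s_*(\BS_T)$ to be small. Let $\cU$ be the range of a best rank-$r$ approximation $\widehat{\BX}_r$ of $\widehat{\BX}$. Then
\[
\|\BP_{\cU}^\perp\BU\|_F=\|\BP_{\cU}^\perp(\BX-\widehat{\BX}_r)\|_F\le2\|\BX-\widehat{\BX}\|_F .
\]
Put $\cU'=\BP_{\BV_T}^\perp\cU$. Since $\cU\subset\range(\BV_T)\oplus\cU'$,
\[
\|\BP_{\cU}^\perp\BU\|_F^2\ge\tr\BS_T-\|\BP_{\cU'}\BQ_T\BS_T^{1/2}\|_F^2 .
\]
By Theorem~\ref{thm:progress}(a), the last term has conditional mean at most $\frac r{n-T}\tr\BS_T$. So, outside an event of probability $2r/(n-T)$, the right side is at least $\frac12\tr\BS_T\ge\frac r4s_*(\BS_T)$. Because $\|\BX\|_F^2=r$, success then implies
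\begin{equation}\label{eq:success}
s_*(\BS_T)\le16\epsilon^2<\tfrac12 .
\end{equation}

We claim that \eqref{eq:progress} and \eqref{eq:success} together imply
\begin{equation}\label{eq:Tbound}
T\log(2+2K)\ge\frac r{20}\log\frac1{64\eta\epsilon^2}.
\end{equation}
This will finish the proof. Indeed, the right side of \eqref{eq:Tbound} is at least a constant times $r\log(n/\epsilon)$, while $\log(2+2K)\le C\log(m/(nr))$. So \eqref{eq:Tbound} is impossible if the constant $c$ in the theorem is small, and the success probability is at most $2r/(n-T)+1/n\le n^{-1/2}$.

To prove the claim, put $\BGa_t=\BS_t^{-1}-\BI\succeq\bm 0$. Note that $\eta\le1$ and $(1+\eta)^r\le2$, since $r\le n^{1/8}$.

\paragraph{The case $r<20$}
Here \eqref{eq:progress} reads $\BD_t\preceq K\BGa_t+\eta(\BI+\BGa_t)$, so
$\|\BGa_{t+1}\|+\eta\le(2+K)(\|\BGa_t\|+\eta)$. We have $\BGa_0=\bm 0$, and \eqref{eq:success} gives $\|\BGa_T\|\ge1/(16\epsilon^2)-1\ge1/(20\epsilon^2)$. Thus $(2+K)^T\ge1/(20\eta\epsilon^2)$, which implies \eqref{eq:Tbound}.

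\paragraph{The case $r\ge20$: dependence on $n$}
Now \eqref{eq:progress} reads
\begin{equation}\label{eq:progress2}
\BD_t\preceq\frac K{s_*(\BS_t)}(\BI-\BS_t)+\eta\BS_t^{-1}.
\end{equation}
Since $\BI-\BS_t\preceq\BGa_t$, we get $\BD_t\preceq(2K+1)(\BGa_t+\eta\BI)$ as long as $s_*(\BS_t)\ge1/2$. As $\BD_t$ has rank at most one, such a round multiplies $\det(\BI+\BGa_t/\eta)$ by at most $2+2K$. By \eqref{eq:success} there is a first $t\le T$ with $s_*(\BS_t)<1/2$. At that time at least $r/2$ eigenvalues of $\BGa_t$ exceed $1$, so the determinant is at least $\eta^{-r/2}$. Therefore
\begin{equation}\label{eq:T1}
T\log(2+2K)\ge\frac r2\log\frac1\eta .
\end{equation}

\paragraph{The case $r\ge20$: dependence on $\epsilon$}
Let $\ell=\lfloor r/4\rfloor\ge r/5$. The number $1/s_*(\BS_t)$ is the $(\lfloor r/2\rfloor+1)$-th largest eigenvalue of $\BS_t^{-1}$. For $t_0\le t\le t_0+\ell$, the difference $\BS_t^{-1}-\BS_{t_0}^{-1}$ has rank at most $\ell$. Weyl's inequality gives
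\begin{equation}\label{eq:weyl}
\frac1{s_*(\BS_t)}\le\sigma_{\lfloor r/2\rfloor+1-\ell}(\BS_{t_0}^{-1})\le\frac4r\tr\BS_{t_0}^{-1}.
\end{equation}
Using $\tr\BD_t=\|\BD_t\|$ and \eqref{eq:progress2}, we obtain for these $t$
\[
\tr\BS_{t+1}^{-1}\le(1+\eta)\tr\BS_t^{-1}+\frac{4K}r\tr\BS_{t_0}^{-1}.
\]
Hence $\ell$ consecutive rounds multiply the trace by at most $(1+\eta)^\ell(1+K)\le2+2K$. Starting from $\tr\BS_0^{-1}=r$ and applying \eqref{eq:weyl} to the last block, we find $1/s_*(\BS_T)\le4(2+2K)^{\lfloor T/\ell\rfloor}$. With \eqref{eq:success} this gives
\[
T\log(2+2K)\ge\frac r5\log\frac1{64\epsilon^2}.
\]
The logarithm on the right is positive, and averaging with \eqref{eq:T1} proves \eqref{eq:Tbound}.
\end{proof}

\section{Proofs for Section~\ref{sec:proofs1}}\label{sec:proofs2}
\subsection{Proof of Theorem~\ref{thm:approx}}
Let $\BW$ be symmetric with eigenvalues $w_i$ and $\|\BW\|_F\le1$, and put $\zeta=\langle\BB_1,\BW\rangle$. The vectors $\bb=(\ba_1+\ba_2)/\sqrt2$ and $\bb'=(\ba_1-\ba_2)/\sqrt2$ are independent standard Gaussians, and $\zeta=\bb^\top\BW\bb'$. Consequently
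\begin{equation}\label{eq:mgf}
\E\zeta^2=\|\BW\|_F^2,\qquad
\E e^{\lambda\zeta}=\prod_i(1-\lambda^2w_i^2)^{-1/2}\le e^{\lambda^2}\quad(\lambda^2\le\tfrac12),\qquad
\PP(|\zeta|>x)\le3e^{-x/2}.
\end{equation}
If $\|\BW\|_F=1$, then $\zeta$ has the law of $g_0(\sum_iw_i^2g_i^2)^{1/2}$ with independent standard normal $g_i$. Convexity of $x\mapsto x^{-1/4}$ gives $\E|\zeta|^{-1/2}\le(\E|g_0|^{-1/2})^2=\Gamma(1/4)^2/(\sqrt2\pi)<3$. By Markov's inequality,
\begin{equation}\label{eq:quantiles}
\PP(|\zeta|\le1/50)<0.43,\qquad\PP(|\zeta|\ge2)\le1/4 .
\end{equation}

\begin{lemma}\label{lem:lip}
Let $\phi:\R\to\R$ be $1$-Lipschitz, $t\in(0,1)$ and $m\ge Ct^{-2}nr$. With probability at least $1-e^{-ct^2m}$,
\[
\sup_{\BW\in\cB_{8r}}\Big|\frac1{\bar m}\sum_{k=1}^{\bar m}\phi(\langle\BB_k,\BW\rangle)-\E\phi(\langle\BB_1,\BW\rangle)\Big|\le t .
\]
\end{lemma}
\begin{proof}
We may assume $\phi(0)=0$. Let $D$ be $\bar m$ times the supremum, and put $\BB=\sum_k\BB_k$. Symmetrization and the contraction principle \cite[Lemma~6.3 and Theorem~4.12]{LT} each cost a factor $2$, and $\BB_k$ has the same law as $-\BB_k$. Hence $\E e^{\lambda D}\le\E\exp(4\lambda\|\BB\|_{(8r)})$ for $\lambda>0$.

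The set $\cB_{8r}$ has a $1/4$-net $\N\subset\cB_{8r}$ in Frobenius norm with $|\N|\le e^{Cnr}$; see \cite[Lemma~3.1]{CP}. The difference between a point of $\cB_{8r}$ and its nearest net point is a sum of two elements of $\frac14\cB_{8r}$. So $\|\BB\|_{(8r)}\le2\max_{\BW\in\N}\langle\BB,\BW\rangle$. By \eqref{eq:mgf},
\[
\PP(D>t\bar m)\le\exp\big(Cnr+64\lambda^2\bar m-\lambda t\bar m\big)\qquad\text{if }64\lambda^2\le\tfrac12 .
\]
Taking $\lambda=t/128$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Put $\tau_0=\tau/100$, which is at least $1$ for large $C_0$. Put $t=c_1\delta/\tau_0$ with a small constant $c_1\le10^{-4}$. We apply Lemma~\ref{lem:lip} to the following four functions, each divided by its Lipschitz constant:
\begin{align*}
\phi_1(x)&=\min\{1,(2-100|x|)_+\},&\phi_2(x)&=\min\{1,(|x|-2)_+\},\\
\phi_3(x)&=\min\{x^2,\tau_0^2\},&\phi_4(x)&=(|x|-\tau_0/2)_+ .
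\end{align*}
The Lipschitz constants are $100$, $1$, $2\tau_0$ and $1$. The resulting event has the required probability, and the rest of the argument is deterministic.

Let $O$ be the set of pairs that contain an outlier. We may assume $|O|\le0.01\bar m$. If $\BZ=\BX$, then $\med(\BZ)=0$ and $\BG(\BZ)=\bm 0$. Otherwise, by homogeneity, assume that $\BDe=\BX-\BZ$ has $\|\BDe\|_F=1$. Put $u_k=\langle\BB_k,\BDe\rangle$, so that $\rho_k(\BZ)=u_k$ for $k\notin O$.

\paragraph{The median}
By \eqref{eq:quantiles} and the estimates for $\phi_1$ and $\phi_2$, at most $0.45\bar m$ indices have $|\rho_k|\le1/100$, and at most $0.27\bar m$ have $|\rho_k|\ge3$. This proves \eqref{eq:med}. In particular, the truncation level $\tau\med(\BZ)$ lies in $[\tau_0,300\tau_0]$.

\paragraph{The descent direction}
Let $\BW\in\cB_{6r}$ and $v_k=\langle\BB_k,\BW\rangle$. Denote the truncated residuals by $\tilde\rho_k$, so that $\langle\BG(\BZ),\BW\rangle=\bar m^{-1}\sum_k\tilde\rho_kv_k$. Define
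\[
\Phi_k=\phi_3\Big(\frac{u_k+v_k}2\Big)-\phi_3\Big(\frac{u_k-v_k}2\Big).
\]
If $k\notin O$ and $|u_k|,|v_k|\le\tau_0$, then $\tilde\rho_kv_k=u_kv_k=\Phi_k$. For any other $k$,
\[
|\tilde\rho_kv_k-\Phi_k|\le300\tau_0|v_k|+\tau_0^2\le151\tau_0^2+300\tau_0\phi_4(v_k).
\]
Since $\one_{\{|x|>\tau_0\}}\le2\phi_4(x)/\tau_0$, every $k$ satisfies
\[
|\tilde\rho_kv_k-\Phi_k|\le151\tau_0^2\one_{\{k\in O\}}+602\tau_0\big(\phi_4(u_k)+\phi_4(v_k)\big).
\]
The tail bound in \eqref{eq:mgf} gives $\E\phi_4(\zeta)\le6e^{-\tau_0/4}$ and $0\le\E\zeta^2-\E\phi_3(\zeta)\le C\tau_0e^{-\tau_0/2}$. The matrices $(\BDe\pm\BW)/2$ belong to $\cB_{8r}$, and their squared Frobenius norms differ by $\langle\BDe,\BW\rangle$. The estimates for $\phi_3$ and $\phi_4$ therefore give
\[
|\langle\BG(\BZ)-\BDe,\BW\rangle|\le C\tau_0e^{-\tau_0/4}+C\tau_0t+151\tau_0^2|O|/\bar m .
\]
Choose $C_0$ large, then $c_1$ small, and then the constant in the number of outliers small. Each term is then at most $\delta/3$, which proves \eqref{eq:approx}.
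\end{proof}

\subsection{Proofs of Theorem~\ref{thm:normal} and Lemma~\ref{lem:power}}
\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Write $\BX=\sum_i\sigma_i\bx_i\bx_i^\top$ with orthonormal $\bx_i$, and put $\BN^{(i)}=\sigma_i\BP_{\BZ}^\perp\bx_i\bx_i^\top\BP_{\BZ}^\perp$. We have
\[
\sum_i\sigma_i^2\|\BP_{\BZ}^\perp\bx_i\|^2=\|\BP_{\BZ}^\perp(\BX-\BZ)\|_F^2\le e^2 .
\]
Hence, whenever $\sigma_j>0$,
\begin{equation}\label{eq:trace}
\tr\sum_{i\le j}\BN^{(i)}\le e^2/\sigma_j .
\end{equation}
Taking $j$ equal to the rank of $\BX$ proves the last assertion.

Let $d=d(e)$, and let $j_0$ be the number of indices with $t_j>e/\delta$. Split $\BN=\sum_i\BN^{(i)}$ into the three sums over $i\le j_0$, over $j_0<i\le j_0+d$, and over $i>j_0+d$. The middle sum has rank at most $d$. The last sum has Frobenius norm at most $t_{j_0+d+1}\le\delta e$. If $j_0\ge1$, then
\[
e^2/\delta^2<t_{j_0}^2\le(d+1)\sigma_{j_0}^2+\delta^2e^2 ,
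\]
so $\sigma_{j_0}\ge e/(2\delta\sqrt{d+1})$. By \eqref{eq:trace}, the first sum is then a positive semidefinite matrix with trace $a\le2\delta e\sqrt{d+1}$. Its eigenvalues $\mu_1\ge\mu_2\ge\cdots$ satisfy
\[
\sum_{i>d}\mu_i^2\le a\mu_{d+1}\le\frac{a^2}{d+1}\le4\delta^2e^2 .
\]
Let $\BN_1$ be the middle sum plus a best rank-$d$ approximation of the first sum. It has rank at most $2d$, and $\|\BN-\BN_1\|_F\le3\delta e$. If $2d>r$, take $\BN_1=\BN$ instead.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
If $j\ge n$, then $\cV=\range(\BM)$ almost surely. Let $j<n$. Discarding columns of $\BOm$ only shrinks $\cV$, so assume $b=j$. Write $\BM=\BU_1\BD_1\BU_1^\top+\BU_2\BD_2\BU_2^\top$, where $\BD_1$ holds the $j$ eigenvalues of largest modulus, and put $\BOm_i=\BU_i^\top\BOm$. The columns of $\BM^q\BOm\BOm_1^{-1}\BU_1^\top$ lie in $\cV$. Subtracting this matrix from $\BM^q$ gives
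\[
\BP_{\cV}^\perp\BM^q=\BP_{\cV}^\perp\BU_2\BD_2^q\big(\BU_2^\top-\BOm_2\BOm_1^{-1}\BU_1^\top\big).
\]
With probability at least $7/8$ we have $\|\BOm_2\|_F^2\le8n^2$. Also $\|\BOm_1^{-1}\|_F^2=\sum_i\varrho_i^{-2}$, where $\varrho_i$ is the distance from row $i$ of $\BOm_1$ to the span of the other rows. Each $\varrho_i$ is the modulus of a standard normal variable, so $\min_i\varrho_i\ge1/(8n)$ with probability at least $7/8$. On both events,
\[
\|\BP_{\cV}^\perp\BM^q\|\le(1+23n^{5/2})\sigma_{j+1}(\BM)^q\le(3n)^3\sigma_{j+1}(\BM)^q .
\]
Finally, Jensen's inequality gives $\|\BM\bv\|^q\le\|\BM^q\bv\|$ for unit vectors $\bv$. Taking the supremum over $\bv\perp\cV$ shows that $\|\BP_{\cV}^\perp\BM\|^q\le\|\BP_{\cV}^\perp\BM^q\|$.
\end{proof}

\subsection{Information in the intensities for fixed queries}
We prepare for Theorem~\ref{thm:progress} by treating query vectors that are fixed in advance. Put $\Lambda=n^{2/5}$. For $\BR\in\R^{r\times t}$ with $\|\BR\|<1$, let $\PP_{\BR}$ be the law of a pair $(\BXi,\BH)\in\R^{m\times r}\times\R^{m\times t}$ whose $m$ joint rows are independent centered Gaussian vectors with covariance
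\[
\begin{bmatrix}\BI_r&\BR\\ \BR^\top&\BI_t\end{bmatrix}.
\]
Denote its density by $p_{\BR}$. This is the law of $(\BA\BU,\BA\BV)$ for fixed frames with $\BU^\top\BV=\BR$. Put
\[
\BS=\BI-\BR\BR^\top,\qquad\BY=(\BXi-\BH\BR^\top)\BS^{-1/2},
\]
and let $\by$ be the vector of squared row norms of $\BXi$. Under $\PP_{\BR}$, the matrix $\BY$ is standard Gaussian and independent of $\BH$. The first lemma bounds what one intensity reveals about the corresponding row of $\BY$.

\begin{lemma}\label{lem:posterior}
Let $\bxi,\bh,\bg$ be corresponding rows of $\BXi,\BH,\BY$, written as columns. Let $y=\|\bxi\|^2$ and $\bd=\E[\bg\mid y,\bh]$. Then $\E\bd\bd^\top\preceq\frac Cr\Psi(\BS)$.
\end{lemma}
\begin{proof}
Put $\bmu=\BR\bh$. Since $\bxi=\bmu+\BS^{1/2}\bg$ and $\bg$ is independent of $\bh$, we have $\bd=\E[\bg\mid y,\bmu]$. Rotate so that $\BS$ is diagonal with entries $s_i$. The pairs $(\mu_i,g_i)$ are then independent, with $\mu_i\sim\N(0,1-s_i)$ and $\xi_i=\mu_i+\sqrt{s_i}g_i$. Changing the sign of one pair preserves the law and the value of $y$, and it changes the sign of that coordinate of $\bd$ only. So $\E\bd\bd^\top$ is diagonal, and it suffices to bound $\E d_i^2$.

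Define
\[
z_i=\E[\xi_i\mid\xi_i^2,\mu_i]=|\xi_i|\tanh(|\xi_i|\mu_i/s_i).
\]
We have $\E z_i^2\le1$, and H\"older's inequality gives $\E z_i^2\le s_i^{-2}\E\xi_i^4\mu_i^2\le15(1-s_i)/s_i^2$. Using the first bound for $s_i<1/2$ and the second otherwise,
\begin{equation}\label{eq:z}
\E z_i^2\le60(1-s_i).
\end{equation}

\paragraph{The case $r<20$}
Conditioning on all of $\xi_1^2,\dots,\xi_r^2,\bmu$ can only increase the second moment of the conditional mean. Since $\mu_i=\E[z_i\mid\mu_i]$, we get $\E d_i^2\le\E(z_i-\mu_i)^2/s_i\le\E z_i^2/s_i$. Together with $\E d_i^2\le1$ and \eqref{eq:z}, this gives $\E d_i^2\le120(1-s_i)$, as required.

\paragraph{The case $r\ge20$}
Let $\phi=\phi(y,\bmu)$ be smooth with compact support. Gaussian integration by parts in $g_i$ gives
\[
\E[g_i\phi]=2\sqrt{s_i}\,\E[\xi_i\partial_y\phi]=2\sqrt{s_i}\,\E[z_i\partial_y\phi].
\]
The second equality holds because $\partial_y\phi$ depends on the $i$-th pair only through $(\xi_i^2,\mu_i)$.

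Choose a set $J$ of $k=\lceil r/2\rceil-1\ge9$ indices $j\ne i$ with $s_j\ge s_*:=s_*(\BS)$, and put $\rho=\|\bxi_J\|^2\sim\chi_k^2$. The vector field $\bxi_J/\rho$ has divergence $(k-2)/\rho$, and the derivative of $\phi$ along it is $2\partial_y\phi$. Integrate by parts in $\bxi_J$, conditionally on $\bmu$ and the other coordinates. The singularity at the origin contributes nothing because $k>2$. We obtain
\[
\E[g_i\phi]=\sqrt{s_i}\,\E[z_i\pi\phi],\qquad
\pi=\frac1\rho\sum_{j\in J}\frac{\xi_j(\xi_j-\mu_j)}{s_j}-\frac{k-2}\rho .
\]
The variables $\zeta_j=(\xi_j-\mu_j)/s_j-\xi_j$ are independent centered Gaussians with variances $1/s_j-1$. They are uncorrelated with $\bxi$, hence independent of it. In terms of them, $\pi=1-(k-2)/\rho+\rho^{-1}\sum_{j\in J}\xi_j\zeta_j$. From $\E\rho^{-1}=1/(k-2)$ and $\E\rho^{-2}=1/((k-2)(k-4))$ we get
\[
\E\pi^2\le\frac2{k-4}+\frac1{s_*(k-2)}\le\frac{12}{rs_*}.
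\]
As $z_i$ and $\pi$ are independent, the Cauchy--Schwarz inequality and \eqref{eq:z} give
\[
(\E[d_i\phi])^2=(\E[g_i\phi])^2\le\frac{720\,s_i(1-s_i)}{rs_*}\,\E\phi^2 .
\]
The test functions are dense in $L^2$ of the law of $(y,\bmu)$, so $\E d_i^2\le720s_i(1-s_i)/(rs_*)$.
\end{proof}

\begin{lemma}\label{lem:fixed}
Assume \eqref{eq:range}. Let the unit vector $\bw\in\R^m$ be any measurable function of $(\by,\BH)$, and put $\bc=\BY^\top\bw$. There is an absolute constant $C_2\ge1$ such that, with $\PP_{\BR}$-probability at least $1-3e^{-\Lambda}$,
\begin{equation}\label{eq:fixed}
\bc\bc^\top\preceq C_2\Big(\frac mr\Psi(\BS)+\Lambda^2\BI\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\bg_k$ be the rows of $\BY$. Given $(\by,\BH)$ they are independent, and the conditional law of $\bg_k$ depends only on $y_k$ and row $k$ of $\BH$. Let $\bd_k$ be the conditional mean. Call $k$ \emph{regular} if $\E[e^{\|\bg_k\|^2/4}\mid\by,\BH]\le e^{2\Lambda}$. Since $\E e^{\|\bg_k\|^2/4}=2^{r/2}$, all indices are regular except with probability $m2^{r/2}e^{-2\Lambda}\le e^{-\Lambda}$. For regular $k$, Jensen's inequality gives
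\[
\|\bd_k\|^2\le8\Lambda,\qquad\E\big[e^{\|\bg_k\|^2/(8\Lambda)}\mid\by,\BH\big]\le e .
\]

Write $\bc=\bc'+\bc''$, where $\bc'=\sum_kw_k(\bg_k-\bd_k)$ and $\bc''=\sum_kw_k\bd_k$. Condition on $(\by,\BH)$ and suppose that all indices are regular. Then $\bw$ is fixed, and each one-dimensional marginal of $\bg_k-\bd_k$ has sub-Gaussian norm at most $C\sqrt\Lambda$. By Hoeffding's inequality, a given marginal of $\bc'$ exceeds $x$ with probability at most $2e^{-cx^2/\Lambda}$. A union bound over a $1/2$-net of the unit sphere, of size at most $5^r$, gives $\|\bc'\|\le C\Lambda$ except with probability $e^{-\Lambda}$.

For $\bc''$, put $\BSi=m\E\bd_1\bd_1^\top+\Lambda^2\BI$. The matrices $\BSi^{-1/2}\bd_k\bd_k^\top\BSi^{-1/2}\one_{\{k\text{ regular}\}}$ are independent and positive semidefinite. Their norms are at most $L=8/\Lambda$, and their means sum to at most $\BI$. Under these conditions the matrix Chernoff inequality \cite[Theorem~1.1]{Tropp} says that the norm of the sum exceeds $x\ge e$ with probability at most $r(e/x)^{x/L}$. For $x=16$ this is at most $e^{-\Lambda}$. Outside the exceptional events, $\bc''\bc''^\top\preceq\sum_k\bd_k\bd_k^\top\preceq16\BSi$. Now use $\bc\bc^\top\preceq2\bc'\bc'^\top+2\bc''\bc''^\top$ and Lemma~\ref{lem:posterior}.
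\end{proof}

\subsection{Proof of Theorem~\ref{thm:progress}}
We return to the adaptive rounds of Section~\ref{sec:rounds}. Put
\[
\BXi=\BA\BU,\qquad\BR_t=\BU^\top\BV_t,\qquad\BQ_t=\BP_{\BV_t}^\perp\BU\BS_t^{-1/2},
\]
so that $\BS_t=\BI-\BR_t\BR_t^\top$. The next lemma describes the law of the interaction. It uses the usual technique of conditioning a Gaussian matrix on adaptive products; see for example \cite{BM,BHSW}.

\begin{lemma}\label{lem:structure}
On an enlarged probability space there are random $\bc_t\in\R^r$, $\chi_t>0$ and $\bga_t\in\R^m$, for $1\le t\le T$, with the following properties. Let $\cF_t$ be generated by $\BXi$ and $(\bv_j,\bc_j,\chi_j,\bga_j)_{j\le t}$. Define $\beta_t=(\|\bc_t\|^2+\chi_t^2)^{1/2}$, $\bth_t=\bc_t/\beta_t$, $\BY_0=\BXi$, and
\begin{equation}\label{eq:h}
\bh_t=\BY_{t-1}\bth_t+\sqrt{1-\|\bth_t\|^2}\,\bga_t,\qquad\BH_t=[\bh_1,\dots,\bh_t],\qquad\BY_t=(\BXi-\BH_t\BR_t^\top)\BS_t^{-1/2}.
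\end{equation}
\begin{enumerate}
\item[(i)] $\BU^\top\bv_t=\BS_{t-1}^{1/2}\bth_t$. Moreover, $\BA\bv_t=\BP_{\cW_t}^\perp\bh_t$ in a right round, and $\BA\bv_t=\BP_{\cW_t}^\perp\bh_t+\beta_t\bw_t$ in a left round.
\item[(ii)] Given $\cF_{t-1}$, the variables $\bv_t,\bc_t,\chi_t,\bga_t$ are independent, $\chi_t^2$ is chi-square with $n-r-t+1$ degrees of freedom, and $\bga_t\sim\N(\bm 0,\BI_m)$. In a right round, $\bc_t\sim\N(\bm 0,\BI_r)$. In a left round, $\bc_t=\BY_{t-1}^\top\bw_t$ and $\bv_t$ is a uniform unit vector orthogonal to $\BV_{t-1}$.
\item[(iii)] Given $\cF_t$, the frame $\BQ_t$ is uniform in $\range(\BV_t)^\perp$.
\item[(iv)] $\|\BH_t\|_F^2+\|\BY_t\|_F^2=\|\BXi\|_F^2+\sum_{j\le t}\|\bga_j\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that (i) implies
\begin{equation}\label{eq:Supdate}
\BS_t=\BS_{t-1}^{1/2}(\BI-\bth_t\bth_t^\top)\BS_{t-1}^{1/2}\succ\bm 0 ,
\end{equation}
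and that it makes $\BR_t$, $\BH_t$ and the first $t$ answers $\cF_t$-measurable. Let $\mathcal L_t=\range([\BU,\BV_t])^\perp$. We prove (i)--(iii) by induction, together with the following statement:
\begin{itemize}
\item[$(*)$] Given $\cF_t$ and $\BU$, the block $\BP_{\cW_t}^\perp\BA\BP_{\mathcal L_t}$ is a standard Gaussian map from $\mathcal L_t$ to $\cW_t^\perp$.
\end{itemize}
For $t=0$, (iii) and $(*)$ hold because $\BXi$ is independent of $\BU$, and $\BA\BP_{\BU}^\perp$ is independent of $\BXi$ given $\BU$.

Assume the claims up to time $t-1$, and abbreviate $\BQ=\BQ_{t-1}$. We have $\BA\BQ=(\BXi-\BA\BV_{t-1}\BR_{t-1}^\top)\BS_{t-1}^{-1/2}$. The columns of this matrix are orthogonal to $\cW_{t-1}$, because $\BA^\top\cW_{t-1}\subset\range(\BV_{t-1})$. By (i), $\BA\bv_j-\bh_j\in\cW_{t-1}$ for $j<t$. Therefore
\begin{equation}\label{eq:AQ}
\BA\BQ=\BP_{\cW_{t-1}}^\perp\BY_{t-1}.
\end{equation}

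In a left round, put $\bc_t=\BY_{t-1}^\top\bw_t$. By \eqref{eq:AQ},
\[
\BP_{\BV_{t-1}}^\perp\BA^\top\bw_t=\BQ\bc_t+\BP_{\mathcal L_{t-1}}\BA^\top\bw_t .
\]
By $(*)$, the last term is a standard Gaussian vector in $\mathcal L_{t-1}$. Write it as $\chi_t\bff_t$ with $\|\bff_t\|=1$. Given $\cF_{t-1}$, the frame $[\BQ,\bff_t]$ is then uniform in $\range(\BV_{t-1})^\perp$ and independent of $\chi_t$.

In a right round, put $\bth_t=\BQ^\top\bv_t$. By (iii), it has the law of the first $r$ coordinates of a uniform unit vector in $\R^{n-t+1}$. Draw an independent chi-square variable $\beta_t^2$ with $n-t+1$ degrees of freedom, and put $\bc_t=\beta_t\bth_t$ and $\chi_t^2=\beta_t^2-\|\bc_t\|^2$. These two variables are independent and have the laws stated in (ii).

In both cases
\begin{equation}\label{eq:v}
\bv_t=\BQ\bth_t+\sqrt{1-\|\bth_t\|^2}\,\bff_t
\end{equation}
for a unit vector $\bff_t\in\mathcal L_{t-1}$, and so $\BU^\top\bv_t=\BS_{t-1}^{1/2}\bth_t$. Condition on $\cF_{t-1}$, $\BU$, $\chi_t$ and $\bff_t$. The block $\BP_{\cW_t}^\perp\BA\BP_{\mathcal L_{t-1}}$ is still standard Gaussian. It splits into the independent parts $\BP_{\cW_t}^\perp\BA\bff_t$ and $\BP_{\cW_t}^\perp\BA\BP_{\mathcal L_t}$. Let $\bga_t$ be the first part plus an independent standard Gaussian vector in $\cW_t$. Then $\bga_t$ is standard Gaussian and independent of the conditioning variables, and $(*)$ holds at time $t$. By \eqref{eq:AQ} and \eqref{eq:v}, $\BP_{\cW_t}^\perp\BA\bv_t=\BP_{\cW_t}^\perp\bh_t$. Also $\BA\bv_t\perp\cW_{t-1}$, and $\bw_t^\top\BA\bv_t=\beta_t$ in a left round. This proves (i).

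Next, $\BQ_t=(\BQ-\bv_t\bth_t^\top)\BS_{t-1}^{1/2}\BS_t^{-1/2}$. So $[\bv_t,\BQ_t]$ equals $[\BQ,\bff_t]$ times an orthogonal matrix determined by $\BS_{t-1}$ and $\bth_t$. In a left round, $[\bv_t,\BQ_t]$ is therefore a uniform frame given $(\cF_{t-1},\chi_t,\bga_t)$, which yields (ii) and (iii). In a right round, the law of $\BQ$ given $\cF_t$ is invariant under orthogonal maps that fix $\BV_t$. The same is then true of $\BQ_t$, which yields (iii). This closes the induction.

For (iv), note that $[\BU,\bff_1,\dots,\bff_T]$ is a frame, and put $\bar{\BA}=\BXi\BU^\top+\sum_j\bga_j\bff_j^\top$. Induction with \eqref{eq:h} and \eqref{eq:v} gives $\BH_t=\bar{\BA}\BV_t$ and $\BY_t=\bar{\BA}\BQ_t$. The frames $[\BV_t,\BQ_t]$ and $[\BU,\bff_1,\dots,\bff_t]$ have the same range, and (iv) follows.
\end{proof}

It remains to carry Lemma~\ref{lem:fixed} over to adaptive queries. We bound the adaptive density by the supremum of the densities $p_{\BR}$ and then discretize $\BR$. This is the maximum likelihood bound used in universal coding \cite{Sht}.

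\begin{proof}[Proof of Theorem~\ref{thm:progress}]
Part (a) follows from Lemma~\ref{lem:structure}(iii). Inverting \eqref{eq:Supdate} gives
\begin{equation}\label{eq:D}
\BD_t=\chi_{t+1}^{-2}\,\BS_t^{-1/2}\bc_{t+1}\bc_{t+1}^\top\BS_t^{-1/2},
\end{equation}
which is positive semidefinite of rank at most one. Assume $T\ge1$. Let $\mathcal G$ be the event that
\[
\|\BXi\|_F^2+\sum_{j\le T}\|\bga_j\|^2\le n^3,\qquad\frac n2\le\chi_j^2\le2n\ \text{ for all }j,\qquad\|\bc_j\|\le\Lambda\ \text{ in all right rounds}.
\]
Since $m(r+T)\le2n^{17/8}$, chi-square tail bounds give $\PP(\mathcal G^c)\le e^{-\Lambda}$. We will show, for each $t<T$, that with probability at most $e^{-\Lambda/2}$ the event $\mathcal G$ holds while
\begin{equation}\label{eq:goal}
\bc_{t+1}\bc_{t+1}^\top\preceq6C_2\Big(\frac mr\Psi(\BS_t)+\Lambda^2\BI\Big)
\end{equation}
fails. By \eqref{eq:D}, $\Lambda^2/n=n^{-1/5}$ and a union bound, this implies (b). On $\mathcal G$, \eqref{eq:goal} always holds in a right round, so only left rounds matter.

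\paragraph{The adaptive density}
By Lemma~\ref{lem:structure}(ii), we can generate the process from independent variables $\BXi$, $(\chi_j)$, $(\bga_j)$ and an independent seed $\omega$. The seed supplies $\bv_j$ in left rounds and $\bc_j$ in right rounds. Fix $\omega$, and write $\bbe=(\beta_1^2,\dots,\beta_t^2)$. By Lemma~\ref{lem:structure}(i), the first $t$ answers are functions of $(\by,\BH_t,\bbe)$. Hence
\[
\bw_{t+1}=\bw(\by,\BH_t,\bbe)
\]
for a measurable map $\bw$, which we extend to all arguments as a unit vector. Likewise $\BR_t$ is a function of $(\BXi,\BH_t,\bbe)$.

Reveal the variables in the order $\BXi,\beta_1^2,\bh_1,\dots,\beta_t^2,\bh_t$. The conditional density of $\beta_j^2$ is a shifted chi-square density, and so it is at most $1$. The conditional law of $\bh_j$ is $\N(\BY_{j-1}\bth_j,(1-\|\bth_j\|^2)\BI)$. Under $\PP_{\BR}$, column $j$ of $\BH$, given $\BXi$ and the earlier columns, has a law of exactly this form, with $\BY_{j-1}$ and $\bth_j$ computed from the first $j$ columns of $\BR$. This follows by applying \eqref{eq:v} to fixed frames. Multiplying the conditional densities, we see that the joint density of $(\BXi,\BH_t,\bbe)$ is at most
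\begin{equation}\label{eq:density}
p_{\BR}(\BXi,\BH_t)\big|_{\BR=\BR_t(\BXi,\BH_t,\bbe)} .
\end{equation}

\paragraph{Discretization}
On $\mathcal G$, Lemma~\ref{lem:structure}(iv) gives $\|\BXi\|_F,\|\BH_t\|_F,\|\bc_j\|\le n^{3/2}$. Hence $\bbe\in[0,2n^3]^t$ and $1-\|\bth_j\|^2=\chi_j^2/\beta_j^2\ge n^{-3}$. By \eqref{eq:Supdate}, the least eigenvalue of $\BS_t$ is at least $\det\BS_t\ge n^{-3T}$. Thus $\BR_t$ lies in the convex set
\[
\mathcal R=\{\BR\in\R^{r\times t}:\ \|\BR\|^2\le1-n^{-3T}\}.
\]
On $\mathcal R$, all eigenvalues of $\BS=\BI-\BR\BR^\top$ and of the covariance matrix defining $p_{\BR}$ are at least $n^{-3T}/2$. It follows that the three maps
\[
\BR\mapsto\log p_{\BR}(\BXi,\BH),\qquad\BR\mapsto(\BXi-\BH\BR^\top)\BS^{-1/2},\qquad\BR\mapsto\frac mr\Psi(\BS)
\]
are $n^{CT}$-Lipschitz on $\mathcal R$ in Frobenius norm, uniformly over $\|\BXi\|_F,\|\BH\|_F\le n^{3/2}$. Choose a net $\N\subset\mathcal R$ so fine that each map changes by at most $1$ when $\BR$ is replaced by its nearest net point. By the volume bound and \eqref{eq:range}, we can take
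\[
|\N|\le\exp(CrT^2\log n)\le\exp(Cn^{3/8}).
\]

For $\BR\in\N$ and a fixed value of $\bbe$, let $\mathcal E(\BR,\bbe)$ be the set of pairs $(\BXi,\BH)$ for which \eqref{eq:fixed} fails with $\bw=\bw(\by,\BH,\bbe)$. Lemma~\ref{lem:fixed} gives $\PP_{\BR}(\mathcal E(\BR,\bbe))\le3e^{-\Lambda}$.

Suppose that $\mathcal G$ holds and that round $t+1$ is a left round. Let $\BR$ be the net point nearest to $\BR_t$, and let $\bc$ be the corresponding vector in Lemma~\ref{lem:fixed}, so that $\|\bc-\bc_{t+1}\|\le1$. If $(\BXi,\BH_t)\notin\mathcal E(\BR,\bbe)$, then
\[
\bc_{t+1}\bc_{t+1}^\top\preceq2\bc\bc^\top+2\BI\preceq2C_2\Big(\frac mr\Psi(\BS_t)+(1+\Lambda^2)\BI\Big)+2\BI ,
\]
which implies \eqref{eq:goal}. Moreover, the density \eqref{eq:density} is at most $3p_{\BR}(\BXi,\BH_t)$. The probability that $\mathcal G$ holds and \eqref{eq:goal} fails is therefore at most
\[
3\sum_{\BR\in\N}\int_{[0,2n^3]^t}\PP_{\BR}\big(\mathcal E(\BR,\bbe)\big)\,d\bbe\le9(2n^3)^T\exp(Cn^{3/8}-\Lambda)\le e^{-\Lambda/2},
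\]
because $3/8<2/5$. The bound does not depend on $\omega$, and the proof is complete.
\end{proof}

\section{Conclusion and future directions}\label{sec:conclusion}
With an occasional enlargement of the tangent space, truncated Riemannian gradient descent solves Gaussian phaseless equations of any rank from any initial guess. It needs $O(nr)$ equations regardless of conditioning. In the range \eqref{eq:range}, its number of matrix-vector products is optimal up to a constant. Several questions are left open.
\begin{itemize}
\item Some restriction on $r\log(n/\epsilon)$ is needed in Theorem~\ref{thm:lower}, because $n$ products reveal $\BA$ entirely. The exponent $1/8$ comes from the discretization and is unlikely to be sharp.
\item We have treated real measurements of an exactly low rank matrix, with sparse corruptions. Dense noise, approximately low rank targets and coded diffraction patterns are not covered.
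\item Our global guarantee uses the enrichment step. We do not know whether Algorithm~\ref{alg:plain} alone, started at random, attains the same bounds for ill-conditioned $\BX$.
\item No numerical experiments are reported here. Practical choices of the truncation level and of the acceptance test remain to be studied.
\end{itemize}

\end{document}
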